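# A Short Proof for Three-Receiver Broadcast Channels with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hajizadeh and Hodtani gave an achievable rate region for the finite-alphabet multilevel broadcast channel (BC) whose i.i.d. state is known non-causally to the transmitter. We give a short, self-contained proof of their theorem. The codebook is a randomly thinned tree, and one conditional probability controls the encoder and all three decoders. No rate splitting, covering or packing lemma, or Fourier–Motzkin elimination is needed. The same code, with a telescoping converse, gives their capacity region for the 3-receiver less noisy BC with the state known to all terminals. When only the transmitter knows the state, we prove their less noisy region under an additional ordering of the receivers, and show that it can fail without one.**

*Keywords: multilevel broadcast channel, side information, less noisy, random thinning*

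## I. Introduction

Multilevel broadcast networks were introduced by Borade, Zheng and Trott [1]. Nair and El Gamal [2] found the capacity region of the 3-receiver multilevel BC by indirect decoding, and Nair and Wang [3] found that of the 3-receiver less noisy BC. Non-causal side information (SI) at the encoder was treated by Gel'fand and Pinsker [4] for one receiver and by Steinberg [5] for the degraded BC. Hajizadeh and Hodtani [6] brought these two lines together. Their main theorem, Theorem 1 below, is an achievable region for the multilevel BC with SI.

The proof in [6], like that of the related region of Bahrami and Hodtani [7], splits the private message, bins three layers of codewords, and eliminates five auxiliary rates. General coding theorems [8], [9] can supply the random coding step, but they have their own machinery and take the assignment of message parts to layers as an input. A rigorous proof must also handle the dependence between the encoder's choice and the remaining codewords, a difficulty discussed in [8].

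Here we start from the tree of *all* sequences and delete edges at random. Neither message is split, the three thinning exponents are written down explicitly, and the dependence is handled by an exact identity. The only limit theorem used is the weak law of large numbers.

Several ingredients are borrowed. The layers and the indirect decoding are those of [2]. The closest analysis is that of Yassaee, Aref and Gohari [10], from whom we take the likelihood encoder and the idea of bounding the success probability by convexity after conditioning on the transmitted word. Randomizing over all sequences, which leads to entropy conditions, is in the spirit of their random binning method [11]. The common-ancestor calculation is standard for percolation on trees [12]. What we add is the use of a thinned tree in place of the split and binned codebook.

Section II fixes the definitions. Section III contains the entire proof of the main theorem. Section IV treats the less noisy results of [6], and Section V concludes.

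## II. Definitions

All alphabets are finite and logarithms are binary. Boldface denotes sequences of length $n$, and $p$ applied to sequences denotes the product distribution. We write $X_i^n=(X_i,\dots,X_n)$ and $X^i=X_1^i$. The channel $p(y_1,y_2,y_3|x,s)$ is memoryless. Its state is i.i.d. with law $p(s)$ and is independent of the messages, which are independent and uniform.

***Definition 1:*** A code consists of an encoder, mapping the messages and $\mathbf s$ to $\mathbf x$, and a decoder for each receiver. A tuple of nonnegative rates is *achievable* if, for all $\epsilon,\eta>0$ and all large $n$, some code has rates at most $\eta$ below the given ones and average error probability at most $\epsilon$. The *capacity region* is the set of achievable tuples.

***Definition 2:*** In the *multilevel BC with SI*, the channel factors as $p(y_1,y_3|x,s)p(y_2|y_1)$. All receivers want a common message of rate $R_0$, and $Y_1$ also wants a private message of rate $R_1$.

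***Definition 3:*** We write $Y\succeq Z$ if $I(U;Y|S=s)\ge I(U;Z|S=s)$ for every $s$ and every $p(u,x|s)$. In the *3-receiver less noisy BC with SI*, $Y_1\succeq Y_2\succeq Y_3$, and $Y_l$ wants a private message of rate $R_l$.

## III. Multilevel Broadcast Channel with Side Information

Let $\mathcal P$ be the set of distributions

$$p(s)\,p(u|s)\,p(v|u,s)\,p(x|v,s)\,p(y_1,y_3|x,s)\,p(y_2|y_1).\tag{1}$$

***Theorem 1*** ([6, Theorem 1])**:** For the multilevel BC with SI known non-causally to the transmitter, a nonnegative pair $(R_0,R_1)$ is achievable if, for some distribution in $\mathcal P$,

$$\begin{aligned}
R_0&\le\min\{I(U;Y_2)-I(U;S),\ I(V;Y_3)-I(UV;S)\},\\
R_1&\le I(X;Y_1|U)-I(V;S|U)-I(X;S|V),\\
R_0+R_1&\le I(V;Y_3)+I(X;Y_1|V)-I(X;S|V)-I(UV;S).
\end{aligned}\tag{2}$$

***Corollary 1.1:*** Taking $S$ constant gives the direct part of the multilevel capacity theorem of [2].

We first construct the code, and then choose its parameters. Fix any distribution $p(s)p(u,v,x|s)p(y_1,y_2,y_3|x,s)$. Let $T_0$ be a constant, and put

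$$T_1=U,\qquad T_2=(U,V),\qquad T_3=(U,V,X).$$

***Lemma 1:*** Let $r_1,r_2,r_3\ge0$, and let $0=\theta_0\le\theta_1\le\theta_2\le\theta_3$ satisfy $\theta_j\le H(T_j|S)$. Give each receiver $Y$ a depth $k\in\{1,2,3\}$, and suppose that

$$r_{j+1}+\dots+r_k+H(T_k|T_j,Y)\le\theta_k-\theta_j\tag{3}$$

for every $0\le j<k$ with $r_{j+1}+\dots+r_k>0$. Then the rates $(r_1,r_2,r_3)$ are achievable for three messages, of which a receiver of depth $k$ decodes the first $k$.

***Proof:*** Take $\delta>0$ with $2\delta$ smaller than every positive $r_j$. Message $w_j$ has $N_j=\lceil2^{n(r_j-2\delta)}\rceil$ values, so $N_j=1$ when $r_j=0$. Put $\pi_j=\min\{1,2^{-n(\theta_j-\delta)}\}$, so that $1=\pi_0\ge\pi_1\ge\pi_2\ge\pi_3$.

***Codebook Generation:*** Form the tree whose nodes at depth $k$ are all tuples $(w_1,\dots,w_k,\mathbf t_k)$. The parent of a node is obtained by dropping its last message and its last sequence. A leaf is written $(w,\mathbf t)$, where $\mathbf t=(\mathbf u,\mathbf v,\mathbf x)$.

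Keep each edge into depth $k$ independently with probability $\pi_k/\pi_{k-1}$. Call a node *live* if its whole path to the root is kept, which has probability $\pi_k$ at depth $k$. If $b$ has depth $k$, and its last common ancestor with a leaf $a$ has depth $j$, then

$$\Pr\{b\text{ live}\mid a\text{ live}\}=\pi_k/\pi_j.\tag{4}$$

***Encoding:*** Given $w$ and $\mathbf s$, let

$$L=\frac1{\pi_3}\sum_{\mathbf t:\ (w,\mathbf t)\text{ live}}p(\mathbf t|\mathbf s).$$

Choose a live leaf $(w,\mathbf t)$ with probability $p(\mathbf t|\mathbf s)/(\pi_3L)$ and send its $\mathbf x$. If $L=0$, send a fixed word.

***Decoding:*** A receiver of depth $k$ that observes $\mathbf y$ finds a live node of depth $k$ maximizing $p(\mathbf t_k|\mathbf y)$, and outputs the messages of that node. Ties and undefined cases are settled by a fixed rule.

***Error Analysis:*** Fix $w$. Let $A$ be the indicator that all three decoders are correct; it is a function of the codebook and the outputs. By the encoding rule, the success probability, averaged over codebooks, is at least

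$$\sum p(\mathbf s,\mathbf t,\mathbf y_1,\mathbf y_2,\mathbf y_3)\ \mathbb E^*[A/L].\tag{5}$$

The sum is over tuples of positive probability, and $\mathbb E^*$ is the expectation over the codebook given that $(w,\mathbf t)$ is live. Under this conditioning $L>0$. Since $A^2=A$, the inequality $(A-L)^2\ge0$ gives $A/L\ge2A-L$. Hence

$$1-\mathbb E^*[A/L]\le(\mathbb E^*L-1)+2\,\mathbb E^*[1-A].\tag{6}$$

We bound both terms by (4), grouping nodes by the depth $j$ of their last common ancestor with $(w,\mathbf t)$.

A leaf $(w,\mathbf t')$ in group $j$ contributes $p(\mathbf t'|\mathbf s)/\pi_j$ to $\mathbb E^*L$. It has $\mathbf t'_j=\mathbf t_j$, so the group has total mass at most $p(\mathbf t_j|\mathbf s)$. The masses of all groups sum to one, and therefore

$$\mathbb E^*L-1\le\sum_{j=1}^3(\pi_j^{-1}-1)\,p(\mathbf t_j|\mathbf s).\tag{7}$$

A receiver of depth $k$ errs only if some live node of depth $k$ with a wrong message tuple has $p(\mathbf t'_k|\mathbf y)/p(\mathbf t_k|\mathbf y)\ge1$. In group $j$ there are at most $N_{j+1}\cdots N_k-1$ wrong tuples. For each of them, the masses $p(\mathbf t'_k|\mathbf y)$ sum to at most $p(\mathbf t_j|\mathbf y)$. By Markov's inequality, this receiver contributes to $\mathbb E^*[1-A]$ at most

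$$\sum_{j=0}^{k-1}(N_{j+1}\cdots N_k-1)\,\frac{\pi_k}{\pi_j}\,\frac{p(\mathbf t_j|\mathbf y)}{p(\mathbf t_k|\mathbf y)}.\tag{8}$$

The tuple in (5) is i.i.d. By the weak law of large numbers, with probability tending to one it satisfies

$$p(\mathbf t_j|\mathbf s)\le2^{-n(H(T_j|S)-\delta/2)},\qquad \frac{p(\mathbf t_j|\mathbf y)}{p(\mathbf t_k|\mathbf y)}\le2^{n(H(T_k|T_j,Y)+\delta/2)}$$

for all the indices and receivers above. Consider such a tuple. Each term of (7) is at most $2^{-n\delta/2}$, because $\pi_j^{-1}-1\le2^{n(\theta_j-\delta)}$. A term of (8) is zero if $r_{j+1}=\dots=r_k=0$. Otherwise

$$N_{j+1}\cdots N_k\le8\cdot2^{n(r_{j+1}+\dots+r_k-2\delta)},\qquad \pi_k/\pi_j\le2^{-n(\theta_k-\theta_j-\delta)},$$

and by (3) the term is at most $8\cdot2^{-n\delta/2}$.

The remaining tuples contribute nonnegative terms to (5). So (5) tends to one, uniformly in $w$. The encoder's random choices can be made in advance for every $(w,\mathbf s)$, and some realization of these choices and of the codebook does at least as well as the average. Since $\delta$ is arbitrarily small, the lemma follows. ∎

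***Proof of Theorem 1:*** By (1), $H(X|VS)=H(X|UVS)$. Since conditioning reduces entropy, $I(X;S|V)\ge I(X;S|UV)$ and

$$I(X;Y_1|V)-I(X;S|V)\le H(X|UVS)-H(X|UVY_1).\tag{9}$$

Also $I(V;Y_3)\le I(UV;Y_3)$ and $I(X;Y_1|U)\le I(VX;Y_1|U)$. The four bounds in (2) therefore imply

$$\begin{aligned}
R_0+H(U|Y_2)&\le H(U|S),&&\text{(a)}\\
R_0+H(UV|Y_3)&\le H(UV|S),&&\text{(b)}\\
R_1+H(VX|UY_1)&\le H(VX|US),&&\text{(c)}\\
R_0+R_1+H(UV|Y_3)+H(X|UVY_1)&\le H(UVX|S).&&\text{(d)}
\end{aligned}$$

Apply Lemma 1 with $(r_1,r_2,r_3)=(R_0,0,R_1)$ and

$$\theta_1=H(U|S),\qquad\theta_2=\max\{\theta_1,\ R_0+H(UV|Y_3)\},\qquad\theta_3=H(UVX|S).$$

By (b), $\theta_1\le\theta_2\le H(UV|S)\le\theta_3$. It remains to check (3).

- $Y_2$ has depth 1. Its only condition is (a).
- $Y_3$ has depth 2. The condition for $j=0$ holds by the choice of $\theta_2$. There is none for $j=1$, since $r_2=0$.
- $Y_1$ has depth 3. The condition for $j=1$ is (c). For $j=0$, add (a) to (c) and use $H(U|Y_1)\le H(U|Y_2)$, which holds by degradedness. For $j=2$, the condition follows from (c) if $\theta_2=\theta_1$, and is (d) otherwise. ∎

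***Remark 1:*** A conventional codebook must supply a suitable $\mathbf x$ below the chosen $\mathbf v$ for every value of the last message. This is why part of the private message is moved into the $V$ layer. It also produces the condition $I(X;Y_1|V)\ge I(X;S|V)$, which is absent from (2) and needs a separate argument. In the thinned tree, a live $\mathbf v$ may have no suitable leaf for a given private message, and the encoder then uses another $\mathbf v$.

## IV. Three-Receiver Less Noisy Broadcast Channel with Side Information

Let $\mathcal P^*$ be the set of distributions $p(s)p(u|s)p(v|u,s)p(x|v,s)p(y_1,y_2,y_3|x,s)$.

***Theorem 2:*** Suppose a distribution in $\mathcal P^*$ satisfies

$$I(U;Y_3)\le\min\{I(U;Y_1),I(U;Y_2)\},\qquad I(V;Y_2|U)\le I(V;Y_1|U).\tag{10}$$

With SI known non-causally to the transmitter, a nonnegative triple is achievable if

$$\begin{aligned}
R_1&\le I(X;Y_1|V)-I(X;S|V),\\
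R_2&\le I(V;Y_2|U)-I(V;S|U),\\
R_3&\le I(U;Y_3)-I(U;S).
\end{aligned}\tag{11}$$

***Proof:*** Put $r_i=R_{4-i}$ and $\theta_i=H(T_i|S)$, and give $Y_{4-k}$ depth $k$. By (11) and (9),

$$r_i+H(T_i|T_{i-1},Y_{4-i})\le\theta_i-\theta_{i-1}.$$

By (10), this remains true with $Y_{4-k}$ in place of $Y_{4-i}$ whenever $k\ge i$. Summing over $i=j+1,\dots,k$ gives (3). ∎

***Remark 2:*** Theorem 2 of [6] assumes only Definition 3 in place of (10), and is false in that form. Let $X$ be binary, $S$ a fair bit, and $Y_2=Y_3=S$. Let $Y_1=X$ when $S=0$, and let $Y_1$ be an independent fair bit when $S=1$. Then $Y_1\succeq Y_2\succeq Y_3$. With $U=V=S$ and $X$ uniform and independent of $S$, the triple $(\tfrac12,0,0)$ satisfies (11).

However, by the Gel'fand–Pinsker theorem [4], the capacity to $Y_1$ is the maximum of

$$I(K;Y_1)-I(K;S)=I(K;Y_1|S)-I(K;S|Y_1)$$

over $p(k,x|s)$, and this maximum is attained. To reach $\tfrac12$ requires $I(K;Y_1|S=0)=1$ and $I(K;S|Y_1)=0$. The second equality gives $p(k|y_1,S=0)=p(k|y_1,S=1)=p(k|S=1)$, which contradicts the first. So $(\tfrac12,0,0)$ is not achievable.

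***Theorem 3*** ([6, Theorem 3])**:** When the transmitter and all receivers know the SI non-causally, the capacity region of the 3-receiver less noisy BC is the closure of the set of nonnegative triples satisfying, for some distribution in $\mathcal P^*$,

$$R_1\le I(X;Y_1|VS),\qquad R_2\le I(V;Y_2|US),\qquad R_3\le I(U;Y_3|S).\tag{12}$$

The closure can be omitted, since the usual cardinality bounds on $U$ and $V$ [3] apply to each state separately and make the set compact.

***Proof:***

***Achievability:*** Apply Theorem 2 to the outputs $(Y_l,S)$. Then (11) becomes (12). Condition (10) follows from Definition 3, applied given $S=s$ and given $(U,S)=(u,s)$.

***Converse:*** We use the auxiliary variables of [3], [6]. The next lemma is the summed form of the inequality of Nair and Wang [3]. We prove it by one telescoping sum, the device behind the Csiszár sum identity [13].

***Lemma 2:*** If $Y\succeq Z$ and $M$ is any collection of the messages of a code, then

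$$H(Z^n|M,S^n)\ge\sum_iH(Z_i|M,S^n,Y^{i-1}),\qquad H(Y^n|M,S^n)\le\sum_iH(Y_i|M,S^n,Z^{i-1}).$$

***Proof:*** Put $C_i=(M,S^n,Y^{i-1})$. The chain rule gives

$$H(Z_i^n|C_i)-H(Z_{i+1}^n|C_{i+1})=H(Z_i|C_i)+\big[I(Z_{i+1}^n;Y_i|C_i)-I(Z_{i+1}^n;Z_i|C_i)\big].$$

Given $C_i$, the state $S_i$ is fixed and $Z_{i+1}^n\to X_i\to(Y_i,Z_i)$ is a Markov chain through the channel in that state. So the bracket is nonnegative, and summing over $i$ proves the first inequality. With $Y$ and $Z$ interchanged the bracket is nonpositive, which proves the second. ∎

Let $M_l$ be the message for $Y_l$, and set $U_i=(M_3,S^n,Y_2^{i-1})$ and $V_i=(U_i,M_2)$. Fano's inequality gives, for some $\epsilon_n\to0$,

$$\begin{aligned}
n(R_3-\epsilon_n)&\le H(Y_3^n|S^n)-H(Y_3^n|M_3,S^n)\le\sum_iI(U_i;Y_{3i}|S_i),\\
n(R_2-\epsilon_n)&\le I(M_2;Y_2^n|M_3,S^n)=\sum_iI(V_i;Y_{2i}|U_i,S_i),\\
n(R_1-\epsilon_n)&\le H(Y_1^n|M_2,M_3,S^n)-\sum_iH(Y_{1i}|X_i,S_i)\le\sum_iI(X_i;Y_{1i}|V_i,S_i).
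\end{aligned}$$

The first line uses the first inequality of Lemma 2 for $Y_2\succeq Y_3$. The last uses the second inequality for $Y_1\succeq Y_2$.

Let $Q$ be independent and uniform on $\{1,\dots,n\}$. Put $U=(Q,U_Q)$, $V=(Q,V_Q)$ and $(X,S,Y_l)=(X_Q,S_Q,Y_{lQ})$. Since $U$ is a function of $V$, the resulting distribution lies in $\mathcal P^*$. It satisfies (12) up to $\epsilon_n$, which completes the proof. ∎

## V. Conclusion

The multilevel region of [6] follows from a randomly thinned tree, the conditional probability (4), and one explicit choice of exponents. The same code achieves the less noisy region under the ordering (10), which cannot be dropped in general. With the state known to all terminals, it achieves the capacity region of the 3-receiver less noisy BC.

## References

[1] S. Borade, L. Zheng and M. Trott, "Multilevel broadcast networks," *Proc. IEEE ISIT*, 2007.

[2] C. Nair and A. El Gamal, "The capacity region of a class of three-receiver broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 55, no. 10, 2009.

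[3] C. Nair and Z. V. Wang, "The capacity region of the three receiver less noisy broadcast channel," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, 2011.

[4] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, 1980.

[5] Y. Steinberg, "Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information," *IEEE Trans. Inf. Theory*, vol. 51, no. 8, 2005.

[6] S. Hajizadeh and G. A. Hodtani, "Three-receiver broadcast channels with side information," arXiv:1205.3863, 2012. Extended version: arXiv:1212.3844. Theorem numbers refer to the former.

[7] S. Bahrami and G. A. Hodtani, "Capacity bounds and a certain capacity region for special three-receiver broadcast channels with side information," arXiv:1408.3800, 2014.

[8] S.-H. Lee and S.-Y. Chung, "A unified approach for network information theory," arXiv:1401.6023, 2014.

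[9] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," arXiv:2402.06021, 2024.

[10] M. H. Yassaee, M. R. Aref and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696, 2013.

[11] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730, 2012.

[12] R. Lyons, "Random walks and percolation on trees," *Ann. Probab.*, vol. 18, no. 3, 1990.

[13] G. Kramer, "Teaching IT: An identity for the Gelfand–Pinsker converse," *IEEE Inf. Theory Soc. Newsletter*, vol. 61, no. 4, 2011.
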